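# Adversarial Training with Arbitrary Step Sizes: A Dichotomy Between $\ell_p$ and $\ell_\infty$ Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large step sizes let *Gradient Descent* (GD) fit separable data in a number of steps that does not depend on the dimension $d$. Feng and Paudice (2026) showed that this fails for *Adversarial Training* (AT) against $\ell_\infty$ attacks when the step size is constant. We ask what the best sequence of step sizes can achieve in $\ell_p$-adversarial logistic regression. For a fixed attack radius and robust margin, the answer is a dichotomy. (i) For $p=\infty$, the complexity is $\Theta(d)$. The lower bound holds on one two-point dataset for all step size sequences at once, including those chosen with full knowledge of the data. Heavy-ball momentum with coefficients bounded away from one does not remove it. (ii) For every finite $p$, an explicit rule reaches any target loss in $d^{o(1)}$ steps, although constant step sizes need polynomially many when $p>2$. As a consequence, attacking with a slightly *larger*, rounded set lets GD with a cyclic schedule find an $\ell_\infty$-robust classifier in $\mathrm{polylog}(d)$ steps.

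## 1 Introduction

*Adversarial training* (Goodfellow et al., 2015; Madry et al., 2018) minimizes the largest loss over an $\ell_p$ ball around each example. It is expensive, and learning rate schedules are one of the main tools for making it cheaper (Wong et al., 2020).

In standard training, the power of step sizes is well understood for logistic regression on data with margin $\gamma$. A large constant step size accelerates GD (Wu et al., 2024). Large adaptive step sizes reach any loss after $\mathcal O(1/\gamma^2)$ steps, in every dimension (Zhang et al., 2025).

Feng and Paudice (2026) found an obstacle in AT. Under an $\ell_\infty$ attack, the weights of uninformative features oscillate around zero, and the oscillation destroys the robust margin. Their construction gives an $\Omega(d^{1/4})$ lower bound for constant step sizes. This leaves three questions. How does the cost really grow with $d$? Does the obstacle disappear if the step size can change, for instance by decaying until the oscillation dies out and then growing again? Is it particular to $\ell_\infty$? We address all three for linear models.

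### 1.1 Our Contributions

The table gives the worst-case number of GD steps needed to reach a small adversarial loss, for a fixed small radius and margin.

| Attack | Best constant step size | Best step size sequence |
|---|---|---|
| fixed $p\in(2,\infty)$ | $\Omega(d^{1/2-1/p}/\ln d)$ | $d^{o(1)}$ |
| $\ln d\le p\le \mathrm{polylog}(d)$ | $\Omega(\sqrt d/\ln d)$ | $\mathrm{polylog}(d)$ |
| $p=\infty$ | $\Omega(d)$ | $\Theta(d)$ |

**Step Sizes Cannot Accelerate $\ell_\infty$-AT.** For radius $c$ and robust margin $\gamma$, every step size sequence needs $\Omega(d\min\{1,c^2/\gamma^2\})$ steps to classify two particular points robustly (Theorem 3.1). For $d^{-1/2}\le c\le\gamma\le 1/100$, this matches the perceptron upper bound up to an absolute constant.

**Step Sizes Accelerate $\ell_p$-AT for Every Finite $p>2$.** A multiscale rule reaches any target loss in $d^{o(1)}$ steps, independently of the target and of the sample size (Theorem 4.1). Constant step sizes cannot do this (Proposition 4.2). So the oscillation slows GD down for every $p>2$, but step sizes can remove its polynomial cost exactly when $p<\infty$.

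**A Stronger Attack Can Make Training Exponentially Faster.** Replacing the cube by a circumscribed $\ell_p$ ball with $p\approx\ln d$ reduces the cost of $\ell_\infty$-robustness from $\Theta(d)$ to $\mathrm{polylog}(d)$ GD steps (Corollary 4.3).

### 1.2 Related Works

**Adversarial Training on Separable Data.** Charles et al. (2019) adapted the perceptron argument of Novikoff (1962) to $\ell_2$ attacks. Li et al. (2020) identified the implicit bias of AT for small step sizes. Wang et al. (2025) obtained fast margin rates for the exponential loss, with normalized GD for $p\in(1,2]$ and with a Nesterov-style method for larger finite $p$. The closest work is Feng and Paudice (2026). The idea of padding the data with many small features is theirs, and Proposition 4.2 adapts their argument.

**Optimization with Large Step Sizes.** The constant step size analysis of Wu et al. (2024) was sharpened by Crawshaw and Liu (2026), Gong and Li (2026), and Wen et al. (2026). Step sizes normalized by the loss or its derivative appear in Ji and Telgarsky (2021) and Zhang et al. (2025). We use this kind of normalization.

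**Step Size Schedules.** Schedules give polynomial speedups on smooth convex functions (Altschuler and Parrilo, 2025). The corresponding lower bounds choose the function after the schedule (Ma and Chen, 2026; Jeong and Hong, 2026), whereas Theorem 3.1 fixes the data first. Our upper bound borrows geometric decay from the subgradient method (Goffin, 1977) and the nesting of long and short steps from Kelner et al. (2022). The latter work treats smooth objectives with a few orthogonal scales. Here the curvature is unbounded and coordinates move between scales. Rounding the attack set is related to the smoothing of Nesterov (2005).

## 2 Preliminaries

### 2.1 Adversarial Linear Logistic Regression

We absorb the labels into the examples $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, where $d\ge3$. Let $0<c\le1$ and $1/p+1/q=1$. The robust margins and the adversarial loss are
$$
m_i(\mathbf w)=\min_{\|\boldsymbol\delta\|_p\le c}\langle \mathbf x_i+\boldsymbol\delta,\mathbf w\rangle=\langle \mathbf x_i,\mathbf w\rangle-c\|\mathbf w\|_q,\qquad
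\mathcal L_{\rm Adv}(\mathbf w)=\sum_{i=1}^N\ln\bigl(1+e^{-m_i(\mathbf w)}\bigr).
$$

**Assumption 2.1.** We have $\|\mathbf x_i\|_2\le1$ for all $i$, and some $\mathbf u_*$ with $\|\mathbf u_*\|_2=1$ satisfies $m_i(\mathbf u_*)\ge\gamma>0$ for all $i$.

Let $\mathbf s(\mathbf w)$ be the minimum-norm subgradient of $c\|\mathbf w\|_q$. Then $\mathbf s(\mathbf 0)=\mathbf 0$, $\|\mathbf s\|_p\le c$, and $\langle\mathbf s,\mathbf w\rangle=c\|\mathbf w\|_q$. With $\mathrm{Sign}(0)=0$,
$$
s_j=c\,\mathrm{Sign}(w_j)\quad(p=\infty),\qquad s_j=c\,\mathrm{Sign}(w_j)\bigl(|w_j|/\|\mathbf w\|_q\bigr)^{q-1}\quad(1<p<\infty).
$$
Put $\mathbf s_t=\mathbf s(\mathbf w_t)$, $\lambda_{i,t}=1/(1+e^{m_i(\mathbf w_t)})$, $\Lambda_t=\sum_i\lambda_{i,t}$, and $\bar{\mathbf x}_t=\sum_i\lambda_{i,t}\mathbf x_i/\Lambda_t$. GD from $\mathbf w_0=\mathbf 0$ with step sizes $\eta_t\ge0$ is
$$
\mathbf w_{t+1}=\mathbf w_t+a_t\mathbf g_t,\qquad \mathbf g_t=\bar{\mathbf x}_t-\mathbf s_t,\qquad a_t=\eta_t\Lambda_t. \tag{GD}
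$$
We call $a_t$ the *weight* of the step. Choosing weights is equivalent to choosing step sizes.

### 2.2 Step Complexity and the Perceptron Bound

Fix a target loss $\varepsilon\in(0,1/3]$. None of our bounds depends on it.

**Definition 2.2.** For a dataset, take the least $T$ such that some step size sequence gives $\mathcal L_{\rm Adv}(\mathbf w_T)\le\varepsilon$. The *step complexity* $T_p(d,c,\gamma)$ is the supremum of this number over all datasets satisfying Assumption 2.1.

Let $\Theta_\varepsilon=\ln(2N/\varepsilon)$. Every step satisfies
$$
\langle\mathbf g_t,\mathbf u_*\rangle\ge\gamma,\qquad\text{and}\qquad \langle\mathbf g_t,\mathbf w_t\rangle\le\Theta_\varepsilon\ \text{ if }\ \mathcal L_{\rm Adv}(\mathbf w_t)>\varepsilon. \tag{1}
$$
The first inequality follows from Hölder's inequality. For the second, note that $\Lambda_t\ge1-e^{-\mathcal L_{\rm Adv}(\mathbf w_t)}\ge\varepsilon/2$ and $m_i(\mathbf w_t)\le\ln(1/\lambda_{i,t})$. Jensen's inequality then gives $\langle\mathbf g_t,\mathbf w_t\rangle=\sum_i(\lambda_{i,t}/\Lambda_t)m_i(\mathbf w_t)\le\ln(N/\Lambda_t)$.

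The following baseline is the classical perceptron argument.

**Proposition 2.3.** Let $G=1+c\,d^{\max\{0,\,1/2-1/p\}}$. Then $T_p(d,c,\gamma)\le(1+G^2)/\gamma^2$.

*Proof.* Use the constant weight $a=2\Theta_\varepsilon$, and note that $\|\mathbf g_t\|_2\le G$. If the loss exceeds $\varepsilon$ at all times $t<T$, then (1) gives $(\gamma aT)^2\le\|\mathbf w_T\|_2^2\le Ta^2(1+G^2)$. ∎

In particular, the complexity is dimension-free for $p\le2$.

## 3 Limits of Step Sizes under $\ell_\infty$ Attacks

We prove the lower bound for the heavy-ball method
$$
\mathbf w_{t+1}=\mathbf w_t+\beta_t(\mathbf w_t-\mathbf w_{t-1})+a_t\mathbf g_t,\qquad \mathbf w_{-1}=\mathbf w_0=\mathbf 0, \tag{HB}
$$
which is (GD) when all $\beta_t=0$.

Let $c,\gamma\le1/100$, $\omega=\max\{c,\gamma\}$, and $n=d-2$. Choose $\xi_1,\dots,\xi_n\in(0,\min\{c/10,1/(2\sqrt n)\}]$ linearly independent over $\mathbb Q$. Almost every choice qualifies. The dataset is
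$$
\mathbf x_1=(2\omega,\ 72\omega,\ \xi_1,\dots,\xi_n),\qquad \mathbf x_2=(2\omega,\ -2\omega,\ \xi_1,\dots,\xi_n). \tag{2}
$$
It satisfies Assumption 2.1 with $\mathbf u_*=(1,0,\dots,0)$.

**Theorem 3.1.** Let $p=\infty$ and $\beta\in[0,1]$. Run (HB) on the dataset (2) with any $\eta_t\ge0$ and any $\beta_t\in[0,\beta]$. If
$$
T\cdot\min\Bigl\{T,\frac1{1-\beta}\Bigr\}\le10^{-5}(d-2)\min\Bigl\{1,\frac{c^2}{\gamma^2}\Bigr\},
$$
then $\min_i m_i(\mathbf w_T)\le0$. In particular, $\mathcal L_{\rm Adv}(\mathbf w_T)\ge\ln2$.

Together with Proposition 2.3, this gives $T_\infty=\Theta(d)$ for fixed $c,\gamma\le1/100$. It also gives, with absolute constants,
$$
T_\infty(d,c,\gamma)=\Theta\bigl(c^2d/\gamma^2\bigr)\qquad\text{for } d^{-1/2}\le c\le\gamma\le1/100 .
$$

We make two comments. First, the theorem covers warm-up, decay, restarts, line search, random step sizes, and schedules optimized offline for this dataset. With momentum bounded away from one the bound is still $\Omega(d)$, and with arbitrary $\beta_t\in[0,1]$ it is $\Omega(\sqrt d)$. Second, the features $\xi_j$ can be arbitrarily small. If they are exactly zero, the problem is two-dimensional and $\mathcal O(1/\gamma^2)$ steps suffice.

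**Proof Overview of Theorem 3.1.** To classify $\mathbf x_2$, almost all of the weight must go to $\mathbf x_2$. The logistic loss allows this only at iterates where $\mathbf x_1$ is robustly classified, and at such iterates the last $n$ coordinates are close to zero. They cannot be exactly zero, because $t$ step sizes can cancel at most $t$ rationally independent numbers. The attack therefore acts on most of them at full strength, and a step of weight $a$ moves them by about $acn$ in $\ell_1$ norm.

Bringing these coordinates back takes a comparable amount of weight, during which $\mathbf x_1$ is misclassified and receives at least a third of it. So a long step toward $\mathbf x_2$ forces a comparable movement toward $\mathbf x_1$. Only very short steps avoid this, and $\Omega(d)$ of them are needed. The proof is in Appendix A.

## 4 Acceleration by Step Sizes under $\ell_p$ Attacks

For a sufficiently large absolute constant $C$, define
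$$
Q=\begin{cases}\exp\bigl(C\sqrt{\ln d\,\ln\ln d}\bigr),& p<\ln d,\\ C\,p\ln d,& p\ge\ln d.\end{cases}
$$

**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. For $2<p<\infty$, under Assumption 2.1, an explicit step size rule makes (GD) reach loss at most $\varepsilon$ within
$$
\Bigl\lceil\frac{C_0\,Q}{c\gamma}\Bigr\rceil^{46(p-1)/(p-2)}
$$
steps. In particular, $T_p(d,c,\gamma)=d^{o(1)}$ for fixed $p,c,\gamma$.

The rule is online. It uses the problem parameters and the present and past values of $\mathbf w_t$, $\mathbf g_t$ and $\Lambda_t$. For $p\ge\ln d$ (and $d$ large) it has the form
$$
\eta_t=\pi_t\,\|\mathbf w_t\|_q^{q-1}/\Lambda_t,
$$
where $\pi_t$ is a sawtooth sequence, fixed in advance and periodic after an initial phase. Constant step sizes cannot achieve such a bound.

**Proposition 4.2.** Let $2<p<\infty$ and $c+\gamma\le1/2$, and suppose that $\kappa=c(d-1)^{1/2-1/p}$ exceeds an absolute constant. There is a one-point dataset satisfying Assumption 2.1 on which every constant step size gives $\mathcal L_{\rm Adv}(\mathbf w_t)>1/3$ for all $t\le\kappa/(16\ln\kappa)$.

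Theorem 4.1 also gives a way around Theorem 3.1.

**Corollary 4.3.** Let Assumption 2.1 hold for the $\ell_\infty$ attack of radius $c$. Run GD with the rule of Theorem 4.1 against the $\ell_p$ attack with $p=4\ln d/\gamma$ and radius $c'=cd^{1/p}$. Then the original $\ell_\infty$-adversarial loss reaches $\varepsilon$ within $\mathrm{poly}(\ln d,1/c,1/\gamma)$ steps.

*Proof.* We have $c\|\mathbf w\|_1\le c'\|\mathbf w\|_q\le e^{\gamma/4}c\|\mathbf w\|_1$. By the first inequality, the new loss dominates the original one. By the second, and since $c\|\mathbf u_*\|_1\le1$, the new margin is at least $\gamma-(e^{\gamma/4}-1)\ge\gamma/2$. Apply Theorem 4.1, noting that $p\ge\max\{4,\ln d\}$. ∎

**Proof Overview of Theorem 4.1.** The dimension enters Proposition 2.3 only through $\|\mathbf s_t\|_2$. For finite $p$, the attack on a coordinate fades as that coordinate shrinks. It fades slowly, but geometric decay covers the required range in $\mathcal O(p\ln d)$ steps. We therefore follow each *main step* with *cleaning steps* that make the attack on the small coordinates small again (Lemma B.1).

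The next main step then moves these coordinates under a weak attack, whereas cleaning moves them back under a strong one. Cleaning thus costs only a small fraction of the weight of the main step. This asymmetry is absent when $p=\infty$.

Some coordinates are too large to be cleaned cheaply. We clean those of intermediate size only occasionally, and control the largest by an energy estimate. Finally, we apply the perceptron argument to the distance from $\mathbf w_t$ to a small cube, which ignores the oscillation. The proof is in Appendix B, and Proposition 4.2 is proved in Appendix C.

## 5 Conclusion and Future Direction

With unrestricted step sizes, the complexity of GD for adversarial logistic regression is subpolynomial in the dimension for every finite $p$, and linear for $p=\infty$.

The results concern linear models. The exponent in Theorem 4.1 is large, so that theorem is an asymptotic statement and not a practical schedule. We do not know whether $\mathrm{polylog}(d)$ steps suffice for fixed $p>2$, whether heavy-ball momentum attains the $\sqrt d$ bound, or how $T_\infty$ depends on $\gamma$ when $\gamma\ll c$.

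---

# Supplementary Materials

## A Proof of Theorem 3.1

Let $\Gamma=\min\{T,1/(1-\beta)\}$. The hypothesis reads $\Gamma T\le10^{-5}c^2n/\omega^2$, and it implies $T\le n/10$. We assume $m_1(\mathbf w_T)>0$ and show that $m_2(\mathbf w_T)\le0$. Write $|\mathbf w|_\circ=\sum_{j\ge3}|w_j|$.

**Step 1: Removing the momentum.** Define $\varphi_{T-1}=1$ and $\varphi_t=1+\beta_{t+1}\varphi_{t+1}$, so that $1\le\varphi_t\le\Gamma$. Set
$$
b_t=\varphi_ta_t,\qquad A=\sum_{t<T}b_t,\qquad \mathbf y_t=\sum_{k<t}b_k\mathbf g_k .
$$
Induction on (HB) gives $\mathbf y_{t+1}=\mathbf w_t+\varphi_t(\mathbf w_{t+1}-\mathbf w_t)$ for $t<T$. Hence $\mathbf w_T=\mathbf y_T$ and
$$
\mathbf w_{t+1}=(1-1/\varphi_t)\,\mathbf w_t+\mathbf y_{t+1}/\varphi_t . \tag{3}
$$
In particular, $\mathbf w_t=\sum_{k<t}b_{k,t}\mathbf g_k$ with coefficients $0\le b_{k,t}\le b_k$. For GD, simply $\mathbf y_t=\mathbf w_t$.

**Step 2: Iterates that classify $\mathbf x_1$.** Let $I=\{t\le T:m_1(\mathbf w_t)>0\}$. Then $0\notin I$, $T\in I$, and $A>0$. For all $t\le T$ we have $|w_{t,1}|\le3\omega A$ and $|w_{t,2}|\le73\omega A$. Since $\xi_j\le c/10$,
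$$
m_1(\mathbf w_t)\le5262\,\omega^2A-0.9\,c\,|\mathbf w_t|_\circ .
$$
Therefore $|\mathbf w_t|_\circ\le P:=6000\,\omega^2A/c$ for $t\in I$.

Let $t\in I$. Then $\mathbf w_t\ne\mathbf 0$, so $A_t:=\sum_{k<t}b_{k,t}>0$. If $w_{t,j+2}=0$, then
$$
\xi_j=\sum_{k<t}\frac{c\,b_{k,t}}{A_t}\,\mathrm{Sign}(w_{k,j+2}).
$$
All such $\xi_j$ lie in the rational span of the same $t$ numbers, so there are at most $t\le n/10$ of them. Each of the other coordinates $j+2$ contributes at least $0.9c$ to $|\mathbf g_t|_\circ$. Thus
$$
|\mathbf g_t|_\circ\ge0.81\,cn\quad(t\in I),\qquad |\mathbf g_t|_\circ\le1.1\,cn\quad(\text{all }t). \tag{4}
$$

**Step 3: A quarter of the weight lies outside $I$.** Let $t<t'$ be consecutive elements of $I$. By (3), $\mathbf w_{t'}=(1-\theta)\mathbf w_t+\theta\bar{\mathbf y}$, where $\theta\in[1/\Gamma,1]$ and $\bar{\mathbf y}$ is a convex combination of $\mathbf y_{t+1},\dots,\mathbf y_{t'}$. Hence $|\bar{\mathbf y}|_\circ\le2\Gamma P$.

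Consider the convex function $\mathbf y\mapsto|\mathbf y_{t+1}-\mathbf y|_\circ+|\mathbf y-\mathbf y_{t'}|_\circ$. At each vertex of the path $\mathbf y_{t+1},\dots,\mathbf y_{t'}$, it is at most the length of that path. The same then holds at $\bar{\mathbf y}$, and (4) gives
$$
|\mathbf y_{t+1}|_\circ+|\mathbf y_{t'}|_\circ\le1.1\,cn\sum_{t<k<t'}b_k+4\Gamma P .
$$
The first element $t_1$ of $I$ satisfies $|\mathbf y_{t_1}|_\circ\le1.1\,cn\sum_{k<t_1}b_k$. On the other hand, (4) gives $0.81\,cn\,b_t\le|\mathbf y_t|_\circ+|\mathbf y_{t+1}|_\circ$ for $t\in I\setminus\{T\}$.

Put $U=\sum_{t<T,\,t\notin I}b_t$. Summing these inequalities yields
$$
0.81\,cn(A-U)\le1.1\,cnU+4\Gamma TP\le1.1\,cnU+0.24\,cnA .
$$
Therefore $U\ge A/4$.

**Step 4: The second point is misclassified.** For $t\notin I$ we have $\lambda_{1,t}\ge1/2$ and $\lambda_{2,t}\le1$, so $\lambda_{1,t}/\Lambda_t\ge1/3$. The second coordinate of $\mathbf g_t$ is then at least $24\omega-3\omega$. For every $t$ it is at least $-3\omega$. Hence
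$$
w_{T,2}\ge24\omega U-3\omega A\ge3\omega A\ge w_{T,1}.
$$
Since $\xi_j\le c$, we conclude that $m_2(\mathbf w_T)\le2\omega(w_{T,1}-w_{T,2})\le0$. ∎

## B Proof of Theorem 4.1

### B.1 Notation and reductions

Set
$$
\alpha=q-1=\frac1{p-1},\qquad \nu=\frac1{1-\alpha}=\frac{p-1}{p-2},\qquad K=\Bigl\lceil\frac{C_0Q}{c\gamma}\Bigr\rceil .
$$
The symbol $\lesssim$ hides absolute constants that do not depend on $C$ or $C_0$. If $d\le K$, Proposition 2.3 already gives at most $5d/\gamma^2\le K^3$ steps. So assume $d>K$. Then $d$ is large, and $1/c$ and $1/\gamma$ are at most $d$.

Divide all iterates and weights by $\Theta_\varepsilon$. This does not change $\mathbf s$. Suppose that the loss exceeds $\varepsilon$ throughout the schedule defined below. By (1), every step $\mathbf w^+=\mathbf w+a\mathbf g$, with $\mathbf g=\bar{\mathbf x}-\mathbf s$, then satisfies
$$
\|\bar{\mathbf x}\|_2\le1,\qquad\langle\mathbf g,\mathbf u_*\rangle\ge\gamma,\qquad\langle\mathbf g,\mathbf w\rangle\le1. \tag{5}
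$$
We will derive a contradiction from (5) alone.

The first step has weight $1/\gamma$. It produces an iterate with $\|\mathbf w\|_2\le1/\gamma$, and from then on
$$
R:=\|\mathbf w\|_q\ge\|\mathbf w\|_2\ge\langle\mathbf w,\mathbf u_*\rangle\ge1 .
$$

A *step of radius* $v>0$ is a step of weight $a=v^{1-\alpha}R^\alpha/(4c)$. For such a step,
$$
a|s_j|=\tfrac14v^{1-\alpha}|w_j|^\alpha .
$$
This lies between $|w_j|/4$ and $v/4$, and $s_j$ has the sign of $w_j$. Consequently,
$$
|w_j^+|\le\max\{|w_j|-a|s_j|,\ v/4\}+a|\bar x_j|\quad\text{for all }j, \tag{6}
$$
$$
|w_j^+|\le\tfrac34v+a|\bar x_j|\quad\text{if }|w_j|\le v. \tag{7}
$$
For $J\subseteq[d]$, we write $\mathbf w_J$ and $\mathbf s_J$ for the restrictions to $J$.

### B.2 Cleaning the small coordinates

**Lemma B.1.** Let $v,W\in(0,d]$ and $J\subseteq[d]$. Suppose the current iterate satisfies $\|\mathbf w\|_\infty\le d^4$, $\|\mathbf w_J\|_\infty\le v$ and $\|\mathbf w_J\|_2\le W$. From now on, delete a coordinate from $J$ as soon as its magnitude exceeds $2v$. There is an online procedure $\mathrm{Clean}(J,v,W)$ that takes at most $Q$ steps, each of radius at most $2v$, such that:

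1. At the end, $\|\mathbf s_J\|_2\le Q$.
2. Every step satisfies $R^\alpha\le e^9$ or $a\|\mathbf s_J\|_2\le QW$.
3. If initially $J=[d]$ and $v=W\ge1$, then at the end $\|\mathbf s\|_2\le Q$ and $\|\mathbf w\|_2\le Qv/c$.

Deleting a coordinate is only bookkeeping. Every step is a full GD step.

*Proof.* Let $m=\lceil11p\ln d\rceil$. Since $d$ is large,
$$
2d\,(7/8)^{m}<d^{-(p-1)/2}. \tag{8}
$$
Note also that $|w_j|\le d^{-(p-1)/2}$ implies $|s_j|\le d^{-1/2}$, because $R\ge1$ and $c\le1$.

**Case $p\ge\ln d$.** Take $m$ steps, of radii $v_t=(7/8)^tv$ for $0\le t<m$.

Here $\alpha\le\min\{1/2,\,1.5/\ln d\}$. As long as $\|\mathbf w\|_\infty\le d^5$, we have $R\le d^6$ and hence $1\le R^\alpha\le e^9$. The weights used up to that point sum to $\lesssim v^{1-\alpha}/c\le d^2$, so (6) shows that $\|\mathbf w\|_\infty\le d^5$ persists. This proves (2) of the lemma, and also gives $\sum_{k\ge t}a_k\lesssim a_t$.

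Let $X_j=\max_{t<m}|\bar x_{t,j}|$, so that $\sum_jX_j^2\le m$. Fix $j$ in the initial set $J$. If $a_t|\bar x_{t,j}|\le v_t/8$ for all $t$, then (7) gives $|w_j|\le(7/8)^mv$ at the end. By (8), both $|w_j|$ and $|s_j|$ are then at most $d^{-1/2}$.

Otherwise, let $t$ be the first time with $a_t|\bar x_{t,j}|>v_t/8$. Then $|w_{t,j}|\le v_t<8a_tX_j$. By (6), the final value of $|w_j|$ is at most
$$
Y:=v_t+X_j\sum_{k\ge t}a_k\lesssim a_tX_j\lesssim X_jv^{1-\alpha}/c .
$$
Since $Y\ge v_t$, the final value of $|s_j|$ is at most $cY^\alpha\le cYv_t^{\alpha-1}\lesssim X_j$. Summing squares over $j$ proves claims 1 and 3.

**Case $p<\ln d$.** Set
$$
L=\Bigl\lceil\sqrt{\ln d/\ln\ln d}\Bigr\rceil,\qquad B=d^{1/(2L)},\qquad M=(m+1)^{L+1},\qquad D=4M,
$$
and $\theta_k=B^{-k}$ for the *levels* $k=0,\dots,L$. Then $\theta_L=d^{-1/2}$ and $\ln(BM)\lesssim\sqrt{\ln d\ln\ln d}$.

At each iterate, let $X_j\le1$ be the maximum of the initial value of $|w_j|/W$ and all values of $|\bar x_j|$ seen in the procedure, including the present one. Define
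$$
J_k=\{j\in J:X_j\le\theta_k\},\qquad r_k=\max_{j\in J_k}|w_j|,\qquad \sigma_k=c(r_k/R)^\alpha,\qquad\rho_k=r_k/\theta_k,
$$
with $r_k=0$ if $J_k$ is empty. Thus $\sigma_k$ is the largest $|s_j|$ on $J_k$. The sets $J=J_0\supseteq\dots\supseteq J_L$ can only shrink over time.

Call level $k$ *bad* if $\sigma_k>D\theta_k$. The procedure stops if no level is bad. Otherwise it takes a step of radius $r_\ell$, where $\ell$ is the largest bad level. This step has weight
$$
a=\frac{r_\ell}{4\sigma_\ell}\le\frac{\rho_\ell}{4D}.
$$

*One step.* Let $k>\ell$. Level $k$ is not bad, so
$$
r_k/r_\ell=(\sigma_k/\sigma_\ell)^{1/\alpha}\le\sigma_k/\sigma_\ell\le\theta_k/\theta_\ell .
$$
Hence $\rho_k\le\rho_\ell$. Moreover, $a|s_j|\le aD\theta_k\le\rho_\ell\theta_k$ on $J_k$. We use $|w_j^+|\le\max\{|w_j|,a|s_j|\}+a|\bar x_j|$ for $k>\ell$, (7) for $k=\ell$, and (6) for $k<\ell$. This gives
$$
\rho_k^+\le\rho_\ell+a\ \ (k>\ell),\qquad\rho_\ell^+\le\tfrac34\rho_\ell+a,\qquad\rho_k^+\le\rho_k+a\ \ (k<\ell). \tag{9}
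$$
These bounds hold even before the sets $J_k$ are updated.

*Termination.* Let $P_\ell=\max_{k\ge\ell}\rho_k$. A step at a level $\ge\ell$ has weight at most $P_\ell/(16M)$, and by (9) it increases $P_\ell$ by at most that weight. So over at most $M$ consecutive steps at levels $\ge\ell$, the value $P_\ell$ at most doubles, and the total weight is at most one eighth of the starting value of $P_\ell$.

Consider the first $M$ steps. Initially $P_0\le W$, so $P_0\le2W$ throughout. At a step of level $\ell$ we have $P_\ell=\rho_\ell$. If the next step of level $\ell$ comes before any step of a smaller level, then by (9) the value of $\rho_\ell$ has been multiplied by at most $3/4+1/8=7/8$ in between.

A bad level has $d^{-(p-1)/2}\le r_\ell\le\rho_\ell\le2d$. By (8), a run of steps at levels $\ge\ell$ therefore contains at most $m$ steps of level $\ell$. If $n_\ell$ is the greatest length of such a run, then $n_\ell+1\le(m+1)(n_{\ell+1}+1)$ and $n_{L+1}=0$. Thus $n_0<M$, and the procedure stops in fewer than $M$ steps.

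*Conclusion.* Let $\zeta_j$ be the smallest $\theta_k$ with $X_j\le\theta_k$. Then $\zeta_j\le\max\{BX_j,d^{-1/2}\}$, so
$$
\sum_{j\in J}\zeta_j^2\le S^2:=B^2(M+1)+1 .
$$
At the end, $|s_j|\le D\zeta_j$ on $J$, so $\|\mathbf s_J\|_2\le DS$.

In a step of level $\ell$, a coordinate $j\in J_k$ has $a|s_j|\le r_k$ if $k\le\ell$, and $a|s_j|\le\rho_\ell\theta_k$ if $k>\ell$. Hence $a|s_j|\le2W\zeta_j$ and $a\|\mathbf s_J\|_2\le2WS$.

Finally, if $v=W$, then the bound $P_0\le2W$, which holds before deletions, shows that no coordinate is deleted. Also $|w_j|\le2W\zeta_j$, so $\|\mathbf w_J\|_2\le2WS$. Since $M$, $DS$ and $2S$ are at most $Q$, all claims follow. ∎

### B.3 The schedule

After the first step, run $\mathrm{Clean}([d],1/\gamma,1/\gamma)$. By Lemma B.1, the resulting iterate satisfies
$$
\|\mathbf s\|_2\le Q,\qquad\|\mathbf w\|_2\le K,\qquad R=\langle\mathbf s,\mathbf w\rangle/c\le K^2. \tag{10}
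$$
Define
$$
\tau=K^{-42\nu},\qquad r=(c\tau)^\nu,\qquad v=K^{-7\nu}r,\qquad k_0=K^{14}.
$$
Thus $r^{1-\alpha}=c\tau$ and $v^{1-\alpha}=K^{-7}c\tau$. Set $J=\{j:|w_j|\le2r\}$ and repeat the following *round*.

1. Do the following $k_0$ times. Take a *main step* of radius $r$. Delete from $J$ all $j$ with $|w_j|>v$. Run the *light cleaning* $\mathrm{Clean}(J,v,K^5\tau)$.
2. *Reset* $J=\{j:|w_j|\le2r\}$ and run the *deep cleaning* $\mathrm{Clean}(J,2r,2K^4\sqrt\tau)$.

Stop after the first round at whose end the main steps have total weight at least $K^2$. For $p\ge\ln d$, the sequence of radii does not depend on $J$ or on the data.

### B.4 Estimates along the schedule

Put $\bar R=K^4$ and $\mu=r^{1-\alpha}/4=c\tau/4$. For $z\ge r$, define
$$
\psi(z)=\min\{z^\alpha,\ r^{\alpha-1}(z-r)\}.
$$
Let $z_j=\max\{|w_j|,r\}$ and $\Psi(\mathbf z)=\sum_j\int_r^{z_j}\psi$. We apply $\psi$ to vectors coordinatewise.

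Index the main steps by $i$, and let $a_i$, $\mathbf s_i$ and $\mathbf z_i$ be the values at the $i$-th main step. Let $H$ be the size of $J^c$ just after the latest reset, or at the start of the first round if there has been no reset.

**Lemma B.2.** Every call to Clean meets the hypotheses of Lemma B.1, and the following hold throughout the rounds.

- (a) At every main step and at the end of every cleaning, $R\le\bar R$ and $\|\mathbf s_J\|_2\le Q$. Moreover, $\tau/4\le a_i\le\tau\bar R^\alpha$.
- (b) A light cleaning has total weight at most $K^{-2}\tau$, and a deep cleaning at most $K^7\tau$.
- (c) $|J^c|\le H+F$, where $F=K^{39\nu}\tau^2/r^2$.
- (d) $\Psi(\mathbf z)+\mu\sum_i\|\psi(\mathbf z_i)\|_2^2\lesssim\bar R^q/K$, where the sum runs over the main steps taken so far.

*Proof.* We prove by induction on time the invariant
$$
\|\mathbf w_{J^c}\|_q\le\bar R/2. \tag{11}
$$
It holds initially by (10). We first derive (a)–(d) for the steps taken while (11) holds. We then show that they imply (11) at the next iterate.

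After the prescribed deletions we always have $\|\mathbf w_J\|_\infty\le4r$. With (11), this gives $\|\mathbf w\|_\infty\le\bar R\le d^4$.

*(a)* Suppose $R>\bar R$. Then (11) gives $\|\mathbf w_J\|_q^q\ge R^q/2$, so
$$
\|\mathbf s_J\|_2^2=\frac{c^2}{R^{2\alpha}}\sum_{j\in J}|w_j|^{2\alpha}\ge\frac{c^2}{R^{2\alpha}}(4r)^{\alpha-1}\frac{R^q}2\ge\frac c{8\tau}\ge\frac1{K\tau}. \tag{12}
$$
This exceeds $Q^2$. Hence $R\le\bar R$ at the end of each cleaning. Each main step starts at such an iterate and has weight $\tau R^\alpha/4$.

A round therefore has main weight at most $k_0K^4\tau\le1$. It follows that $\sum_ia_i\le2K^2$, and that the number of main steps is at most $n_*:=8K^2/\tau$.

*(b)* Before a main step, every $j\in J$ has $|w_j|\le(4r)^{1-\alpha}|w_j|^\alpha\le16a|s_j|$. So after it, $\|\mathbf w_J\|_2\le16aQ+a\le K^5\tau$. At a reset, $\|\mathbf w_J\|_2^2\le(2r)^{1-\alpha}R^q\le2K^8\tau$. Thus both kinds of call meet the hypotheses of Lemma B.1.

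By claim 2 of that lemma and (12), a step of $\mathrm{Clean}(J,v',W)$ has either $R^\alpha\le K^4$ or $a\le QW\sqrt{K\tau}$. Its weight is therefore at most
$$
\max\bigl\{K^4(v')^{1-\alpha}/c,\ QW\sqrt{K\tau}\bigr\}.
$$
This is at most $K^{-3}\tau$ in a light cleaning and at most $K^6\tau$ in a deep one. Each cleaning has at most $Q\le K$ steps.

*(c)* At most $(K^5\tau/v)^2$ coordinates are deleted right after a main step. During $\mathrm{Clean}(J,v',W)$, (6) gives $|w_j|\le v'+\sum a|\bar x_j|$ for $j$ in the initial set $J$. The vector $\sum a|\bar{\mathbf x}|$ has Euclidean norm at most $\sum a$. So this cleaning deletes at most $(\sum a/v')^2$ coordinates. Between two resets, the number of deletions is thus at most
$$
K^{14}\tau^2/r^2+2k_0K^{10}\tau^2/v^2=(K^{14}+2K^{24+14\nu})\,\tau^2/r^2\le F .
$$

*(d)* Every step in a round has radius at most $4r$, so (6) gives
$$
z_j^+\le z_j+a|\bar x_j|. \tag{13}
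$$
In a main step, $a|s_j|=\mu|w_j|^\alpha$. Since $\psi(z)\le z^\alpha$ and $z-\mu\psi(z)\ge r$, (6) gives the stronger bound $z_j^+\le z_j-\mu\psi(z_j)+a|\bar x_j|$.

Let $\mathbf e_i$ be the sum of $a|\bar{\mathbf x}|$ over main step $i$ and the cleaning steps taken since. Up to the next main step, we have coordinatewise
$$
\mathbf z\le\mathbf z_i-\mu\psi(\mathbf z_i)+\mathbf e_i. \tag{14}
$$
On $[r,\infty)^d$, the function $\Psi$ is nondecreasing in each coordinate and has a $(1/\mu)$-Lipschitz gradient. Therefore
$$
\Psi(\mathbf z)\le\Psi(\mathbf z_i)-\frac\mu2\|\psi(\mathbf z_i)\|_2^2+\frac{\|\mathbf e_i\|_2^2}{2\mu}.
$$

By (b), $\|\mathbf e_i\|_2\le2a_i$ unless $i$ is the last main step of its round. In that case $\|\mathbf e_i\|_2^2\le4K^{14}\tau^2=4k_0\tau^2$, which is at most $64$ times the sum of the squared main weights of the round. Hence
$$
\frac1\mu\sum_i\|\mathbf e_i\|_2^2\lesssim\frac1\mu\sum_ia_i^2\lesssim\frac{K^2\bar R^\alpha}c\le\frac{\bar R^q}K .
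$$
By (10), the initial value of $\Psi$ is at most $K^{2q}\le\bar R^q/K$. Summing over $i$ proves (d).

*Closing the induction.* For $z\ge3r/2$ we have $\psi(z)\ge z^\alpha/3$. Integrating over $[3z/4,z]$ gives $\int_r^z\psi\ge z^q/16$ for $z\ge2r$. So (d) implies
$$
\sum_{j:\,|w_j|>2r}|w_j|^q\lesssim\bar R^q/K
$$
at the next iterate and at all earlier ones. In particular, $Hr^q\lesssim\bar R^q/K$. Also $Fr^q=K^{39\nu}\tau/c\le1$. By (c),
$$
\|\mathbf w_{J^c}\|_q^q\le\sum_{j:\,|w_j|>2r}|w_j|^q+(H+F)(2r)^q\lesssim\bar R^q/K .
$$
For large $C_0$, this gives (11). ∎

**Lemma B.3.** The main steps satisfy $\sum_ia_i^2(1+\|\mathbf s_i\|_2)^2\le1$.

*Proof.* In a main step, $a|s_j|=\mu|w_j|^\alpha$. This is at most $r$ if $|w_j|\le2r$, and at most $3\mu\psi(z_j)$ otherwise. By Lemma B.2(a) and (c),
$$
a_i^2\|\mathbf s_i\|_2^2\le a_i^2Q^2+9\mu^2\|\psi(\mathbf z_i)\|_2^2+(H+F)r^2 .
$$
It remains to bound $H$. In the first round, each coordinate counted by $H$ has $a|s_j|\ge r/4$ at the first main step. So (10) gives $Hr^2\lesssim K^{10}\tau^2$.

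In a later round, let $i'$ be the last main step of the previous round. By (14), a coordinate counted by $H$ has $z_{i',j}\ge3r/2$ or $e_{i',j}\ge r/2$. In the first case, $\mu\psi(z_{i',j})\ge r/12$. Hence
$$
Hr^2\lesssim\mu^2\|\psi(\mathbf z_{i'})\|_2^2+K^{14}\tau^2 .
$$
Each $i'$ is used for $k_0$ main steps. By Lemma B.2(d),
$$
\sum_ia_i^2(1+\|\mathbf s_i\|_2)^2\lesssim n_*K^{39\nu}\tau^2+k_0\mu\bar R^q/K\lesssim K^{41\nu}\tau\le1/K .
$$
For large $C_0$, the sum is at most $1$. ∎

### B.5 Proof of Theorem 4.1

Let $\Pi\mathbf w$ be the projection of $\mathbf w$ onto $[-r,r]^d$, and put $\mathbf y=\mathbf w-\Pi\mathbf w$, so that $|y_j|=z_j-r$. By (13), a cleaning step of weight $a$ increases $\|\mathbf y\|_2$ by at most $a$. By Lemma B.2(b), the cleaning steps of all rounds have total weight at most $2n_*K^{-2}\tau=16$.

In a main step, $\min\{|w_j|,r\}\le r^{1-\alpha}|w_j|^\alpha=4a|s_j|$, so $\|\Pi\mathbf w\|_2\le4a\|\mathbf s\|_2$. Since $\|\mathbf y^+\|_2$ is the distance from $\mathbf w^+$ to the cube, (5) gives
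$$
\begin{aligned}
\|\mathbf y^+\|_2^2\le\|\mathbf y+a\mathbf g\|_2^2
&=\|\mathbf y\|_2^2+2a\langle\mathbf w,\mathbf g\rangle-2a\langle\Pi\mathbf w,\mathbf g\rangle+a^2\|\mathbf g\|_2^2\\
&\le\|\mathbf y\|_2^2+2a+9a^2(1+\|\mathbf s\|_2)^2 .
\end{aligned}
$$
Combine the two kinds of step, using (10), $\sum_ia_i\le2K^2$, and Lemma B.3. The final iterate satisfies
$$
\|\mathbf y\|_2\le\sqrt{K^2+4K^2+9}+16 .
$$
It also satisfies $\|\Pi\mathbf w\|_2^2\le r^{1-\alpha}R^q\le K^8\tau\le1$. Hence $\|\mathbf w\|_2\le3K$.

On the other hand, (5) gives $\langle\mathbf w,\mathbf u_*\rangle\ge\gamma K^2\ge C_0K$, a contradiction. So some iterate of the schedule has loss at most $\varepsilon$. The schedule has at most $1+Q+n_*(1+2Q)\le K^{46\nu}$ steps. ∎

## C Proof of Proposition 4.2

Let $\alpha=q-1$ and $\mathbf e=(0,1,\dots,1)/\sqrt{d-1}$. Take the single example $\mathbf x=(\mathbf u_*+\mathbf e)/2$, where $\mathbf u_*=(1,0,\dots,0)$. Its robust margin along $\mathbf u_*$ is $1/2-c\ge\gamma$.

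By symmetry, $\mathbf w_t=u_t\mathbf u_*+Z_t\mathbf e$, and $c\|\mathbf w_t\|_q=(|cu_t|^q+|\kappa Z_t|^q)^{1/q}$. For a constant step size $\eta$, we have $|u_t|\le\eta t$, and therefore
$$
m_1(\mathbf w_t)\le\eta t/2-(\kappa-1/2)|Z_t| . \tag{15}
$$
Let $T_0=\kappa/(16\ln\kappa)$. If $\eta T_0\le1$, then for $t\le T_0$ the margin is at most $1/2$, and the loss exceeds $1/3$.

Otherwise $\eta\kappa>16\ln\kappa$. We show by induction that
$$
Z_t/\eta+\kappa\,\mathbf 1\{t\text{ even}\}\in[t/4,\,3t/4]\qquad(1\le t\le T_0). \tag{16}
$$
This holds at $t=1$, where $Z_1=\eta/4$.

If (16) holds at $t$, then $Z_t$ has sign $(-1)^{t+1}$ and $|Z_t|\ge\eta t/4$. By (15), $m_1(\mathbf w_t)\le-\eta\kappa/8\le-2\ln\kappa$, so $1-\lambda_{1,t}\le\kappa^{-2}$. Furthermore,
$$
\langle\mathbf s_t,\mathbf e\rangle=\kappa\,\mathrm{Sign}(Z_t)\bigl(1+|cu_t/(\kappa Z_t)|^q\bigr)^{-\alpha/q},
$$
which differs from $\kappa\,\mathrm{Sign}(Z_t)$ by at most $\kappa\alpha(2/\kappa)^q\le4\alpha\kappa^{-\alpha}\le2/\ln\kappa$. For large $\kappa$, it follows that
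$$
\bigl|(Z_{t+1}-Z_t)/\eta-1/2+\kappa\,\mathrm{Sign}(Z_t)\bigr|\le1/4 ,
$$
which gives (16) at $t+1$. Thus the margin is nonpositive, and the loss is at least $\ln2$, for all $t\le T_0$. ∎
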